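\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}

\begin{document}

\title{A note on the speed of spectral value iteration:\\ discarding one basis vector can square the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how badly spectral value iteration can behave when the projection preserves the spectral radius of the transition matrix. With $N$ states and horizon $H$, discarding a single basis vector can make the limit $N^{H+o(1)}$ times larger than the cost, and can raise the number of iterations from about $\frac12H\log N$ to about $4H^2\log N$. Both bounds are asymptotically sharp. For bases of any size we find the worst-case number of iterations up to absolute constants.
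\end{abstract}

\section{Introduction}

The article \cite{Mar} studies the algorithm of \cite{Liu}, which evaluates a policy after replacing its $N\times N$ transition matrix $P$ by $A=U^TPU$, where $U$ has $K$ orthonormal columns. Starting from the identity $\rho(A)=\rho(P)$ between spectral radii, it reaches two conclusions for every discount factor $\alpha<1$. The first is that the iterates converge, and are bounded by $M/(1-\sqrt\alpha)$ times the norm of the cost, for an unspecified constant $M$. The second is that their asymptotic speed is that of ordinary value iteration.

The identity is false in general. In the example of \cite{TVR}, both states move to the second one and $U=(1,2)^T/\sqrt5$, so that $A=6/5$ and the algorithm diverges for $\alpha>5/6$. Both conclusions do hold if the identity is taken as a hypothesis. In this note we grant that hypothesis and ask how far they can be improved: how small can $M$ be taken, and how many iterations are needed?

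Put $H=1/(1-\alpha)$. In the Euclidean norm, the true value function is at most $H\sqrt N$ times the cost, and ordinary value iteration halves its error within $\lceil H\log(2\sqrt N)\rceil$ steps. Theorem \ref{sharp} shows that, already for $K=N-1$, the corresponding worst-case quantities for the spectral algorithm are
$$N^{H+o(1)}\qquad\text{and}\qquad(\tau+o(1))\log N,\quad\text{with }\ 4\alpha H^2\le\tau\le4H^2,$$
as $N\to\infty$. It gives the exact exponent and the exact constant $\tau$ for any fixed number $r=N-K$ of discarded vectors. The effect is visible at the sizes discussed in \cite{Mar}. For $N=10^8$, $\alpha=0.95$ and $r=1$, a cost of norm one can produce a limit of norm above $10^{15}$, although the true value function has norm at most $2\cdot10^5$.

Theorem \ref{uniform} covers all $2\le K<N$ and $\alpha\ge1/2$. Up to absolute constants, the worst-case number of iterations is
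$$HK\log\frac{HN}{K}\quad\text{if }K\le\frac N2,\qquad\quad HN\log\Big(1+\frac{Hr}{N}\log\frac Nr\Big)\quad\text{if }K>\frac N2.$$
As in \cite{Mar}, the basis is an arbitrary orthonormal one. We make no claim about a particular rule for choosing it.

The role of the condition $\alpha\rho(A)<1$ is well understood \cite{GB,PKBK}, and the guarantees obtained from it in \cite{PKBK} depend on the instance. The fixed point can be arbitrarily bad when an eigenvalue of $A$ approaches $1/\alpha$ \cite{Kol}, but our hypothesis excludes this. The closest examples we know are those of geometric error amplification in offline reinforcement learning \cite{WFK,WWSK}, and our Proposition \ref{jordan} is a variant of that idea. For upper bounds we use classical tools: estimates in terms of the spectrum and the Frobenius norm, in the spirit of \cite{Hen}, and function theory applied to the determinant of a low-rank perturbation, as in \cite{Nev}. The main work is to construct \emph{stochastic} matrices that attain these bounds when few vectors are discarded. To our knowledge these constructions, and the two theorems, are new.

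\section{Spectral radius and resolvents}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\begin{defin}
Let $P\in\R^{N\times N}$ be row-stochastic, let $U\in\R^{N\times K}$ have orthonormal columns, with $K<N$, and let $A:=U^TPU$. The pair $(P,U)$ is \emph{admissible} if $\rho(A)=\rho(P)=1$. We say that it \emph{keeps} $K$ vectors and \emph{discards} $r:=N-K$, and we put $\nu:=N/r$.
\end{defin}

Complete $U$ to an orthogonal matrix $[U\ W]$. For complex $|w|<1$ define
$$R(w):=(I-wP)^{-1},\qquad\Gamma(w):=W^TR(w)W.$$
Jacobi's identity for complementary minors and the block inversion formula \cite[Sections 0.7--0.8]{HJ} give
\begin{align}
\det(I-wA)&=\det(I-wP)\,\det\Gamma(w),\label{jac}\\
(I-wA)^{-1}&=U^T\big(R-RW\Gamma^{-1}W^TR\big)U,\label{schur}
\end{align}
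the second whenever $\Gamma(w)$ is invertible. For an admissible pair and $0<\beta<1$, Cauchy's estimate reads
\begin{equation}\label{cauchy}
\beta^t\|A^t\|\le\max_{|w|=\beta}\|(I-wA)^{-1}\|\qquad(t\ge0).
\end{equation}
All our upper bounds come from the next statement.

\begin{prop}\label{res}
For an admissible pair and $|w|\le\beta<\gamma<1$,
\begin{align}
\|(I-wA)^{-1}\|&\le\Big(\frac{2\sqrt{N/K}}{1-\beta}\Big)^{K},\label{ra}\\
\|(I-wA)^{-1}\|&\le\frac{4N}{(1-\beta)^2}\Big(\frac{\sqrt\nu}{1-\beta}\Big)^{r-1}\frac1{|\det\Gamma(w)|},\label{rb}\\
\log\frac1{|\det\Gamma(w)|}&\le\frac{2\beta r}{\gamma-\beta}\,\log\frac{\sqrt\nu}{1-\gamma}.\label{rc}
\end{align}
\end{prop}

\begin{proof}
Let $B$ be an invertible $k\times k$ matrix with $\|B\|_F^2\le kx^2$, $x>0$. Apply the AM--GM inequality to all its squared singular values, and then to the $k-1$ largest. This gives
\begin{equation}\label{amgm}
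|\det B|\le x^k,\qquad\|B^{-1}\|\le\frac{\sqrt e\,x^{k-1}}{|\det B|}.
\end{equation}
Since $\|A\|_F\le\|P\|_F\le\sqrt N$, we may take $B=I-wA$ and $x=2\sqrt{N/K}$. Admissibility gives $|\det B|\ge(1-\beta)^K$, and \eqref{ra} follows.

The absolute row sums of $R(w)$ are at most $1/(1-|w|)$, so
$$\|\Gamma(w)\|_F\le\|R(w)\|_F\le\frac{\sqrt N}{1-|w|}.$$
By \eqref{jac}, $\det\Gamma$ has no zeros in the open unit disc. As $\|R\|\,\|\Gamma^{-1}\|\ge1$, formula \eqref{schur} gives $\|(I-wA)^{-1}\|\le2\|R\|^2\|\Gamma^{-1}\|$. Now \eqref{rb} follows from \eqref{amgm} with $B=\Gamma(w)$.

Finally, let $x=\sqrt\nu/(1-\gamma)$. By \eqref{amgm}, the harmonic function $u=r\log x-\log|\det\Gamma|$ is nonnegative on the disc of radius $\gamma$, and $u(0)=r\log x$. Harnack's inequality $u(w)\le\frac{\gamma+\beta}{\gamma-\beta}u(0)$ is \eqref{rc}.
\end{proof}

\section{Markov chains with a prescribed resolvent}

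To attain these bounds we need to prescribe $\Gamma$. Given rates $Q_1=1$ and $Q_2,\dots,Q_n\in(0,1]$, put
$$s:=\frac{1-w}{w},\qquad\phi_0:=1,\qquad\phi_k:=\prod_{i=1}^k\frac{Q_i}{s+Q_i}=\prod_{i=1}^k\frac{Q_iw}{1-(1-Q_i)w}.$$
Thus $\phi_k$ is the generating function of a sum of $k$ independent geometric times, as in the method of stages \cite{Cox}. If all rates equal one, then $\phi_k=w^k$.

\begin{prop}\label{chain}
Let $r,d\ge1$ be integers and $b:=\sqrt d/8$. Suppose that $g=1+\sum_{k=1}^na_k\phi_k$ has no zeros in $|w|<1$, and that the $a_k$ are real with $\sum_k|a_k|\le b$. Then there are an admissible pair on $1+(r+2)(n+1+2d)$ states that discards $r$ vectors, and unit vectors $x,y$, such that
$$\det\Gamma(w)=g(w)^r,\qquad x^T(I-wA)^{-1}y=\frac{(bw)^{r+1}}{g(w)^r}.$$
\end{prop}

\begin{proof}
The chain has one absorbing sink and layers $i=0,\dots,r+1$. Layer $i$ consists of a line of states $(i,1),\dots,(i,n)$, a spare state $o_i$, and two sets $X_i^+,X_i^-$ of $d$ states each. With $a_k^\pm=\max\{\pm a_k,0\}$, the transitions are as follows.
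\begin{itemize}
\item For $k\ge2$, the state $(i,k)$ moves to $(i,k-1)$ with probability $Q_k$, and otherwise stays.
\item A state of $X_i^\pm$ moves to $(i,k)$ with probability $a_k^\pm/(2b)$.
\item For $i\ge1$, a state of $X_i^+$ also moves to $(i-1,1)$ with probability $1/2$.
\item All remaining probability, including that of $(i,1)$ and $o_i$, goes to the sink.
\end{itemize}
The bound on $\sum|a_k|$ makes this a stochastic matrix. The vectors
$$v_i:=\frac12\big(e_{(i,1)}-e_{o_i}\big)+\frac1{2\sqrt d}\big(\one_{X_i^+}-\one_{X_i^-}\big)$$
are orthonormal, and they are orthogonal to the constant vector $\one$.

We compute $v_i^TRv_j=\sum_tw^tv_i^TP^tv_j$. The only state in the support of $v_j$ that can be visited at a positive time is $(j,1)$, and it is visited at most once. Within the support of $v_i$, only the states of $X_i^\pm$ can lead to such a visit. If the first move is to $(i,k)$, the time of the visit to $(i,1)$ has generating function $\phi_k$. Hence
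$$v_i^TRv_i=1+\frac{\sqrt d}{4}\sum_k\frac{a_k^+-a_k^-}{2b}\,\phi_k=g,\qquad v_i^TRv_{i-1}=\frac{\sqrt d}4\cdot\frac w2=bw,$$
and all other $v_i^TRv_j$ vanish.

Take $W=[v_1\ \cdots\ v_r]$, and let the columns of $U$ be an orthonormal basis of its orthogonal complement. Then $\Gamma$ is bidiagonal, with $g$ on the diagonal and $bw$ below it. So $\det\Gamma=g^r$, and \eqref{jac} gives $\rho(A)\le1$. Since $UU^T\one=\one$, the vector $U^T\one$ is fixed by $A$, and the pair is admissible. By \eqref{schur},
$$v_{r+1}^TU(I-wA)^{-1}U^Tv_0=-(bw)^2\,(\Gamma^{-1})_{r,1}=(-1)^r\frac{(bw)^{r+1}}{g^r}.$$
We take $x=(-1)^rU^Tv_{r+1}$ and $y=U^Tv_0$.
\end{proof}

The numerical example of the introduction is $r=1$, $g=(1-w)^8$, $d=2040^2$, with all rates equal to one. It has fewer than $10^8$ states, and $(bw)^2/g(w)>10^{15}$ at $w=0.95$.

For a fixed discount factor, polynomials $g$ will be enough. For long horizons we need a zero at $w=1$ whose order is proportional to the number $n$ of stages. A polynomial of degree $n$ with constant term one and polynomially bounded coefficients only allows order $O(\sqrt{n\log n})$ \cite{BEK}. We get past this by using stages of many different speeds.

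\begin{prop}\label{stages}
Let $L$ be a sufficiently large integer and $m:=3L\cdot16^L$. For $0\le l\le L+1$ put
$$q_l:=\frac{16^{l-L}}{64},\qquad m_l:=\begin{cases}64^{-l}m&l\le2L/3,\\0&l>2L/3,\end{cases}$$
and let
$$g:=\prod_l\Big(\frac s{s+q_l}\Big)^{m_l}=\prod_l\Big(\frac{1-w}{1-(1-q_l)w}\Big)^{m_l}.$$
There are $n\le2^{26}m$ rates for which $g=1+\sum_{k=1}^na_k\phi_k$, with real $a_k$ and $\sum_k|a_k|\le\sqrt m/8$.
\end{prop}

\begin{proof}
The $m_l$ are integers, and
\begin{equation}\label{sum}
\sum_lm_lq_l\le\frac43mq_0=\frac L{16}.
\end{equation}
Let $n_l:=2^{24-l}m$. List the rates in blocks $l=L+1,L,\dots,0$, in this order. Block $l$ consists of $n_l$ copies of $4q_l$ followed by $m_l$ copies of $q_l$. All rates in the first block equal one, and the total number of rates is $n\le2^{26}m$.

As functions of $s$, the $\phi_0,\dots,\phi_n$ have different orders at infinity. They therefore form a basis of the space of functions $p(s)/\prod_i(s+Q_i)$ with $p$ real and $\deg p\le n$. This space contains $g$, so $g=\sum_{k=0}^na_k\phi_k$, and letting $s\to\infty$ gives $a_0=1$. The ratio $\phi_j/\phi_{k-1}$ is a polynomial for $j<k$, equals $Q_k/(s+Q_k)$ for $j=k$, and is $O(s^{-2})$ for $j>k$. Hence
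\begin{equation}\label{coef}
a_k=\frac1{2\pi iQ_k}\oint\frac{g}{\phi_{k-1}}\,ds\qquad(k\ge1),
\end{equation}
along any circle that encloses all poles of the integrand. We use circles $|s+\varrho|=\varrho$. On such a circle, for $s\ne0$,
\begin{equation}\label{circle}
\Big|1+\frac qs\Big|^2=1-\frac q\varrho+\frac{q^2}{|s|^2},\qquad\Big|1+\frac sQ\Big|^2=1-\frac{|s|^2}Q\Big(\frac1\varrho-\frac1Q\Big).
\end{equation}

\emph{The first block.} We have $\phi_k=w^k$ for $k\le n_{L+1}$, and $\phi_k=O(w^k)$ at $w=0$ for all $k$. So the $a_k$ in this block are Taylor coefficients of $g(w)$. The circle $|w|=1$ corresponds to $\varrho=1$. There \eqref{circle} gives $|1+q_l/s|^2\ge1-q_l\ge e^{-2q_l}$, so $|g|\le e^{L/16}$ by \eqref{sum}. By Cauchy--Schwarz and Parseval,
$$\sum_{k=1}^{n_{L+1}}|a_k|\le\sqrt{2^{23-L}m}\;e^{L/16}=o(\sqrt m)\qquad(L\to\infty).$$

\emph{The other blocks.} Let $k$ belong to block $l\le L$. The poles $-q_j$ of $g$ with $j>l$ are cancelled by $1/\phi_{k-1}$, so we may take $\varrho=2q_l$ in \eqref{coef}. On this circle put
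$$\eta:=|s|^2/q_l^2,\qquad\xi:=16^{-l}m\ge3L.$$

We first estimate $1/\phi_{k-1}=\prod_{i<k}(1+s/Q_i)$ by \eqref{circle}. There are $n_{l+1}$ factors with $Q_i=64q_l$, each of squared modulus at most $1-\eta/256$. There are at most $m_l$ factors with $Q_i=q_l$, each of squared modulus $1+\eta/2$. All other factors have $Q_i\ge\varrho$, and so have modulus at most one. Thus
\begin{equation}\label{phi}
|\phi_{k-1}|^{-2}\le\exp\Big(-\frac{n_{l+1}\eta}{256}+\frac{m_l\eta}2\Big)\le\exp\big(-2^{14-l}m\eta\big).
\end{equation}

Next we estimate $g$. For $j>l$ we have $|1+q_j/s|\ge1$, because $|s|\le4q_l\le q_j/4$. For $j\le l$ we have $q_j/\varrho\le1/2$, so
$$\Big|1+\frac{q_j}s\Big|^2\ge\Big(1-\frac{q_j}\varrho\Big)\Big(1+\frac{q_j^2}{|s|^2}\Big)\ge e^{-q_j/q_l}\Big(1+\frac{q_j^2}{|s|^2}\Big).$$
We retain the last bracket only for $j=\lfloor2l/3\rfloor$. This index satisfies $m_j\ge\xi$ and $q_j^2/q_l^2\ge2^{-3l-6}$. Since $\sum_im_iq_i/q_l\le2\xi$ by \eqref{sum}, we get
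\begin{equation}\label{gest}
|g|^2\le e^{2\xi}\Big(1+\frac{2^{-3l-6}}\eta\Big)^{-\xi}.
\end{equation}

If $\eta\ge2^{-3l-12}$, the right side of \eqref{phi} is at most $e^{-4\xi}$. Otherwise the bracket in \eqref{gest} exceeds $64>e^4$. In both cases $|g/\phi_{k-1}|\le e^{-\xi}$. As $\varrho/Q_k\le2$, formula \eqref{coef} gives $|a_k|\le2e^{-3L}$. These blocks therefore contribute at most $2^{27}me^{-3L}$ in total, which tends to zero because $e^3>16$.
\end{proof}

When a constant fraction of the vectors is discarded, a simpler chain suffices.

\begin{prop}\label{jordan}
For all integers $j,d\ge1$ there are an admissible pair that keeps $j+1$ vectors and discards $jd$, and unit vectors $x,y$, such that
$$x^T(I-wA)^{-1}y=\frac{Bw^j}{(1-w)^{j+1}},\qquad B\ge\big(\sqrt d/5\big)^j.$$
\end{prop}

\begin{proof}
Take absorbing states $z_0,\dots,z_j$ and sets $X_1,\dots,X_j$ of $d$ states each. A state of $X_i$ moves to $z_i$ with probability $p=1/(2\sqrt d)$, and otherwise to $z_{i-1}$. Let the columns of $U$ be $u_0=e_{z_0}$ and $u_i=(2e_{z_i}+d^{-1/2}\one_{X_i})/\sqrt5$ for $1\le i\le j$. With $X_{j+1}$ empty, we have
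$$Pu_i=u_i+(1-p)\,u_i(z_i)\,\one_{X_{i+1}}.$$
So $A$ is bidiagonal, with ones on the diagonal and entries at least $\sqrt d/5$ below it. The bottom left entry of $(I-wA)^{-1}$ has the stated form.
\end{proof}

\section{Results on the spectral value iteration algorithm}

For a cost vector $\underline c$, the algorithm of \cite{Liu,Mar} is
$$\tilde V^{(0)}=0,\qquad\tilde V^{(t+1)}=U^T\underline c+\alpha A\tilde V^{(t)}.$$
For an admissible pair it converges to $\tilde V=(I-\alpha A)^{-1}U^T\underline c$, with error $\tilde V-\tilde V^{(t)}=(\alpha A)^t\tilde V$. Given $N$, $K$ and $\alpha$, we consider three worst-case quantities over all admissible pairs.
\begin{itemize}
\item $G:=\sup\|(I-\alpha A)^{-1}\|$ is the best constant in $\|\tilde V\|\le G\|\underline c\|$.
\item $M:=\sup\,\sup_t\|(\sqrt\alpha A)^t\|$ is the best uniform value of the constant in \cite{Mar}. Summing the series gives $G\le M/(1-\sqrt\alpha)$.
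\item $T$ is the least integer such that $\|(\alpha A)^t\|\le1/2$ for all $t\ge T$ and all admissible pairs. From step $T$ on, the error is at most half the initial one, whatever the cost.
\end{itemize}
These quantities are nondecreasing in $K$ for fixed $r$, and in $r$ for fixed $K$. Indeed, we can add an isolated absorbing state, and either keep or discard its indicator vector. For lower bounds it is therefore enough to keep at most $K$ vectors and discard at most $r$.

\begin{thm}\label{sharp}
Fix $r\ge1$ and $0<\alpha<1$, and define
$$E(\beta):=\frac12+\frac r2\cdot\frac{1+\beta}{1-\beta},\qquad\tau:=\min_{\alpha<\beta<1}\frac{E(\beta)}{\log(\beta/\alpha)}.$$
For $K=N-r$ and $N\to\infty$,
$$G=N^{E(\alpha)+o(1)},\qquad M=N^{E(\sqrt\alpha)+o(1)},\qquad T=(\tau+o(1))\log N.$$
\end{thm}

\begin{proof}
\emph{Upper bounds.} Fix $\beta\in(0,1)$. Combine \eqref{rb} and \eqref{rc}, with $\gamma$ arbitrarily close to one, and use \eqref{cauchy}. Uniformly in $t$ and in the admissible pair, this gives
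\begin{equation}\label{up}
\beta^t\|A^t\|\le\max_{|w|=\beta}\|(I-wA)^{-1}\|\le N^{E(\beta)+o(1)}.
\end{equation}
The three upper bounds follow by taking $\beta=\alpha$, $\beta=\sqrt\alpha$, and a minimizer $\beta_*$ in the definition of $\tau$. A minimizer exists because the ratio tends to infinity at both endpoints.

\emph{Lower bound on $G$.} Fix $\beta\in(0,1)$ and $0<\varepsilon<1/2$. For $0<\lambda<1$, the function $\exp\big(1-\frac{1+\lambda w}{1-\lambda w}\big)$ is analytic near the closed unit disc, where its modulus lies strictly between $0$ and $e$. Take $\lambda$ close to one, and then a Taylor polynomial $p$ of high degree. This real polynomial satisfies
$$p(0)=1,\qquad0<|p(w)|\le e\ \text{ for }|w|\le1,\qquad\log|p(\beta)|\le-\frac{2\beta}{1-\beta}+\varepsilon.$$
Let $j=\lfloor(\frac12-\varepsilon)\log N\rfloor$, $g=p^j$ and $d=\lfloor N/(3r+6)\rfloor$. The degree $n$ of $g$ is $O(\log N)$. By Parseval, the absolute values of its nonconstant coefficients add up to at most $\sqrt n\,e^j=o(\sqrt d)$. So for large $N$, Proposition \ref{chain} applies with all rates equal to one, and it uses at most $N$ states. It gives
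$$\|(I-\beta A)^{-1}\|\ge(b\beta)^{r+1}|p(\beta)|^{-jr}.$$
As $N\to\infty$ and then $\varepsilon\to0$, the exponent of $N$ on the right is at least $\frac{r+1}2+\frac{r\beta}{1-\beta}=E(\beta)$ in the limit. Thus for every fixed $\beta$ there are admissible pairs on $N$ states, discarding $r$ vectors, whose matrices $A_N$ satisfy
\begin{equation}\label{low}
\|(I-\beta A_N)^{-1}\|\ge N^{E(\beta)-o(1)}.
\end{equation}
The choice $\beta=\alpha$ settles $G$.

\emph{Lower bounds on $M$ and $T$.} Apply \eqref{up} at a radius larger than $\beta$. For a suitable $C=C(r,\beta)$, it shows that the terms of $\sum_t\beta^t\|A_N^t\|$ with $t>C\log N$ add up to at most one. By \eqref{low}, some $t_N\le C\log N$ then satisfies
\begin{equation}\label{term}
\beta^{t_N}\|A_N^{t_N}\|\ge N^{E(\beta)-o(1)}.
\end{equation}
The choice $\beta=\sqrt\alpha$ settles $M$.

Let $\theta$ be a limit point of $t_N/\log N$. Comparing \eqref{term} with \eqref{up} at any radius $\gamma\in(0,1)$ gives $E(\beta)+\theta\log(\gamma/\beta)\le E(\gamma)$. Equality holds at $\gamma=\beta$, so $\theta=\beta E'(\beta)=r\beta/(1-\beta)^2$. Hence $t_N/\log N$ converges to this value, and
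$$\|(\alpha A_N)^{t_N}\|\ge N^{D(\beta)-o(1)},\qquad D(\beta):=E(\beta)-\beta E'(\beta)\log\frac\beta\alpha.$$
On $(\alpha,1)$ we have $D'(\beta)=-(\beta E'(\beta))'\log(\beta/\alpha)<0$. The first-order condition at $\beta_*$ says that $D(\beta_*)=0$, that is, $\beta_*E'(\beta_*)=\tau$. For $\alpha<\beta<\beta_*$ we therefore have $D(\beta)>0$, and so $T>t_N$ for large $N$. Letting $\beta\uparrow\beta_*$ completes the proof.
\end{proof}

For $r=1$ we have $E(\beta)=1/(1-\beta)$, so $G=N^{H+o(1)}$. The inequalities $\beta-\alpha\le\log(\beta/\alpha)\le(\beta-\alpha)/\alpha$ then give $4\alpha H^2\le\tau\le4H^2$. For general $r$ they give $\tau\sim4rH^2$ as $\alpha\to1$.

We now let all parameters vary together. The absolute constants below are large, and we have not tried to optimize them.

\begin{thm}\label{uniform}
Let $2\le K<N$, $1/2\le\alpha<1$ and $H=1/(1-\alpha)$. Define
$$\Phi:=\begin{cases}K\log\dfrac{HN}K&\text{if }K\le N/2,\\[3mm]N\log\Big(1+\dfrac{Hr}N\log\dfrac Nr\Big)&\text{if }K>N/2.\end{cases}$$
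Then
$$\log G\asymp\log\frac M{1-\sqrt\alpha}\asymp\Phi,\qquad T\asymp H\Phi.$$
\end{thm}

\begin{proof}
When $K>N/2$ we have $\nu>2$. We then put $H_0:=\nu/\log\nu\ge e$, so that $\Phi=N\log(1+H/H_0)$.

\emph{Upper bounds.} We first show that every admissible pair satisfies
\begin{equation}\label{main}
\log\|(I-wA)^{-1}\|\lesssim\Phi\qquad(|w|=\alpha).
\end{equation}
For $K\le N/2$ this follows from \eqref{ra}. For $K>N/2$, let $h=\min\{H,H_0\}$, $\beta=1-1/h$ and $\gamma=1-1/(2h)$. For $|w'|\le\beta$, inequality \eqref{rc} gives
$$\log\frac1{|\det\Gamma(w')|}\le4hr\log(2h\sqrt\nu)\lesssim hr\log\nu=\frac{Nh}{H_0}\lesssim\Phi.$$
If $H\le H_0$, take $w'=w$. If $H>H_0$, take $w'=w\beta/\alpha$ and note that, for $|\lambda|\le1$,
$$\frac{|1-w'\lambda|}{|1-w\lambda|}\le1+\frac{\alpha-\beta}{1-\alpha}=\frac H{H_0},\qquad\frac{|1-w\lambda|}{|1-w'\lambda|}\le1+\frac{\alpha-\beta}{1-\beta}\le2.$$
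Apply the first bound to the eigenvalues of $A$ and the second to those of $P$. By \eqref{jac}, we get $|\det\Gamma(w)|\ge(H_0/(2H))^N|\det\Gamma(w')|$. In both cases $-\log|\det\Gamma(w)|\lesssim\Phi$.

The other factors in \eqref{rb}, at radius $\alpha$, have logarithm $\lesssim r\log\nu+r\log H$. This is also $\lesssim\Phi$, because
$$r\log\nu=\frac N{H_0}\le2\Phi,\qquad r\log H\le r\log H_0+\Phi\lesssim r\log\nu+\Phi.$$
This proves \eqref{main}. We have also seen that $\Phi\gtrsim\log H\ge\log2$, which is clear for $K\le N/2$ too.

Replacing $\alpha$ by $\sqrt\alpha$ at most doubles $H$ and $\Phi$. So \eqref{main} and \eqref{cauchy} give $\log M\lesssim\Phi$. The upper bounds now follow from $G\le M/(1-\sqrt\alpha)\le2HM$ and $\|(\alpha A)^t\|\le Me^{-t/(2H)}$.

\emph{A criterion for lower bounds.} Take an admissible pair that keeps at most $K$ vectors and discards at most $r$. Suppose that, for unit vectors $x,y$, the function
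$$F(w)=x^T(I-wA)^{-1}y=\sum_tf_tw^t$$
has nonnegative and nondecreasing coefficients. Then $G\ge F(\alpha)\ge F(\alpha^2)$. Moreover $f_t\le f_{t+T}\le\alpha^{-t-T}$ for every $t$, so $F(\alpha^2)\le H\alpha^{-T}\le He^{2T/H}$. All the lower bounds therefore follow once we find such an $F$ with
\begin{equation}\label{goal}
\log\big(F(\alpha^2)/H\big)\gtrsim\Phi.
\end{equation}
At $w=\alpha^2$ we have $w\ge1/4$, $1/(1-w)\ge H/2$ and $w/(1-w)\ge H/6$. Let $\nu_0>2$ be an absolute constant, large enough for the first case below.

\emph{The case $\nu>\nu_0$.} Here $K>N/2$. Let $L$ be the largest integer for which $m=3L\cdot16^L$ satisfies $2^{29}m\le\nu$. Then
$$m\asymp\nu,\qquad L\asymp\log\nu,\qquad q_0=\frac{3L}{64m}\asymp\frac1{H_0}.$$
Apply Proposition \ref{chain} with $d=m$ to the function $g$ of Proposition \ref{stages}. This uses at most $2^{29}rm\le N$ states, and it gives
$$F(w)=(bw)^{r+1}\prod_l\Big(1+\frac{q_lw}{1-w}\Big)^{rm_l},\qquad b=\frac{\sqrt m}8.$$
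Expand the product in powers of $w/(1-w)$. Each positive power has nonnegative, nondecreasing Taylor coefficients. The constant term of the product is $1$, and its coefficient of $w$ is at least $mq_0=3L/64\ge1$. So the coefficients of $F$ are nonnegative and nondecreasing. For large $\nu_0$ we also have $b\ge4$ and $b^2q_0=3L/4096\ge96$. Hence
$$F(\alpha^2)\ge\frac{b^2}{16}\Big(1+\frac{q_0H}6\Big)^{rm}\ge H\Big(1+\frac{q_0H}6\Big)^{rm-1}.$$
Since $rm-1\asymp N$ and $q_0\asymp1/H_0$, this proves \eqref{goal}.

\emph{The case $\nu\le\nu_0$.} With $\kappa=\min\{K,r\}$ we now have $\Phi\lesssim\kappa\log(HN/\kappa)$. Apply Proposition \ref{jordan} with
$$j=\max\{1,\lfloor\kappa/3600\rfloor\}\asymp\kappa,\qquad d=\lfloor r/j\rfloor\gtrsim N/\kappa.$$
Then $j+1\le K$ and $jd\le r$. The coefficients $B\binom tj$ of $F$ are nondecreasing, and $F(\alpha^2)/H\ge(H\sqrt d/60)^j$. This gives \eqref{goal} if $H\sqrt d\ge120$.

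Otherwise $H<120$ and $d<3600$, which forces $j=1$ and $N\le\nu_0r<3600\nu_0$. So $\Phi\lesssim1$, and it is enough to take $P=I$, which gives $G\ge2$ and $T\ge\frac12H\log2$.
\end{proof}

The examples survive two natural strengthenings of the hypothesis. First, \cite{Mar} motivates its identity by asserting that $A$ and $P$ have the same nonzero eigenvalues. By \eqref{jac} this holds, with multiplicities, in Proposition \ref{chain} with $n=1$, $g=1$ and $d=1024$. Yet this chain has $1+2050(r+2)$ states and $\|(I-\alpha A)^{-1}\|\ge2^{r+1}$ for $\alpha\ge1/2$, which is exponential in $N$.

Second, Theorem \ref{sharp} is unchanged if we require $P$ to have positive entries and $1$ to be a simple, strictly dominant eigenvalue of $A$. To see this, replace $P$ in its examples by $(1-\varepsilon)P+\varepsilon\one\one^T/N$. As the $v_i$ are orthogonal to $\one$, this only replaces $w$ by $(1-\varepsilon)w$ in each $v_i^TRv_j$. Both requirements then hold, by \eqref{jac} and Perron's theorem, and $\varepsilon$ can be arbitrarily small.

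Thus Gelfand's formula does give the two algorithms the same asymptotic rate on admissible pairs, but the error of the spectral algorithm can still exceed half its initial value after order $H\Phi$ iterations, and this order is the worst possible.

\end{document}
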